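# A threshold for full aging in the spherical model with non-reciprocal interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether arbitrarily weak random non-reciprocity always destroys the power-law aging of the spherical model, as it does for Gaussian couplings. We take $\mathbf J=\mathbf A+\sigma\mathbf X$, where $\mathbf A$ is a bounded symmetric matrix with a limiting spectrum and $\mathbf X$ is a real elliptic Gaussian matrix with symmetry parameter $-1\le\eta<1$. Purely antisymmetric limits are excluded, initial conditions are random, and $N\to\infty$ is taken before the long-time limit. The answer is set by $\sigma_c^{-2}=\int x^{-2}d\nu(x)$, where $\nu$ is the law of the eigenvalues of $\mathbf A$ measured from the upper edge. For $\sigma>\sigma_c$ and any $\nu$, the zero-temperature correlation becomes a Gaussian function of $\tau/\sqrt{t_w}$, and the response decays exponentially. If $\nu([0,x])\sim c_0x^{d/2}$ with $d>4$, then $\sigma_c>0$, and for $\sigma<\sigma_c$ the aging function is exactly that of the reciprocal model. At $\sigma=\sigma_c$ we find a new aging function for $4<d<6$, and sub-aging for $d\ge6$ with an exponent that decreases from $1$ to $1/2$. With thermal noise and the constraint imposed on average, aging persists up to a positive critical temperature in exactly those of these cases that show full aging at zero temperature.

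## 1. Introduction

The spherical model with symmetric Gaussian couplings is one of the simplest solvable systems that age. After a quench, its correlation function depends on the ratio of its two times and decays as a power law [1]. Interactions in neural networks and ecosystems are rarely symmetric, and this behaviour is fragile. Crisanti and Sompolinsky showed that any random asymmetry removes the spin-glass phase at positive temperature [2], and the resulting stationary state has recently been studied in detail [3]. Stariolo and Metz solved the zero-temperature dynamics for the elliptic ensemble [4]. For every $|\eta|<1$ they found exponential instead of power-law decay, which they related to a drop in the number of stationary states. Such fragility is believed to be typical of marginal systems [5]. The known exceptions involve other models [6,7] or structured non-reciprocity [8,9].

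In [2–4] the symmetric part of the couplings is Gaussian. The starting formulas of [4], however, hold for any interaction matrix. This suggests a question: is the fragility a property of the spherical model, or of the semicircle law?

We show that it depends on the edge of the symmetric spectrum. We add an elliptic matrix of strength $\sigma$ to a general symmetric matrix and find an explicit threshold $\sigma_c$, independent of $\eta$. It vanishes for the semicircle law and is positive for thinner edges, such as that of a ferromagnet in five or more dimensions. Above the threshold we determine the long-time dynamics for every spectrum. At and below it, we do so for every power-law edge.

Several ingredients have precedents. For $\eta=0$, the ladder sum of section 3 was obtained in [10]. The $t^{-1/2}$ correction to the norm of the solution is known for a large class of centred random matrices [11]. The number $\sigma_c$ appears in the theory of semicircular and elliptic deformations [12–15]. For $\eta=0$, our two-time function is also a continuous-time version of the partition function of the generalized Poland–Scheraga model of DNA [16,17], with the two times as strand lengths. Lattice renewal theorems with the corresponding exponents were proved by Berger [18]. For $\eta<0$ the two-time function can change sign [4], and this probabilistic interpretation is lost. We use instead a Hilbert-space argument that covers all $\eta<1$. To our knowledge, the threshold for aging and the resulting classification of the dynamics are new.

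Section 2 defines the model, and section 3 solves it for $N\to\infty$. Section 4 states the long-time results, which are discussed in section 5. Their proofs are in the appendices.

## 2. The spherical model with a general symmetric part

The spins obey
$$
\frac{\partial S_i}{\partial t}=\sum_{j=1}^N S_jJ_{ji}-\Lambda(t)S_i+h_i(t),\qquad \mathbf J=\mathbf A+\sigma\mathbf X,\qquad\sigma>0, \tag{1}
$$
where $\Lambda(t)$ enforces $\sum_iS_i^2=N$. The initial state is uniform on the sphere and independent of $\mathbf J$. The matrix $\mathbf X$ belongs to the real elliptic Gaussian ensemble, with $\langle X_{ij}^2\rangle=1/N$, $\langle X_{ij}X_{ji}\rangle=\eta/N$ for $i\ne j$, and $-1\le\eta<1$. Setting its diagonal to zero changes nothing below.

The matrix $\mathbf A$ is real symmetric, has bounded norm, and is deterministic or independent of $\mathbf X$. The eigenvalue distribution of $-\mathbf A$ converges to a deterministic law $\nu$. Adding a multiple of the identity to $\mathbf A$ does not affect the spins, so we take $\min\operatorname{supp}\nu=0$. We exclude the purely antisymmetric case $\eta=-1$, $\nu=\delta_0$, which is solved in [4]. The threshold is
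$$
\sigma_c=\Big(\int\frac{d\nu(x)}{x^2}\Big)^{-1/2}, \tag{2}
$$
with $\sigma_c=0$ if the integral diverges.

**Whenever $\sigma\le\sigma_c$, our long-time results assume a power-law edge:**
$$
\nu([0,x])\sim c_0x^{d/2}\quad(x\to0),\qquad c_0>0. \tag{3}
$$
Under (3), $\sigma_c>0$ if and only if $d>4$. The semicircle law has $d=3$, and the hypercubic ferromagnet has $d$ equal to its dimension. Rotationally invariant spin glasses realize any $d>0$.

We study the $N\to\infty$ limits $C$ and $G$ of $N^{-1}\sum_iS_i(t)S_i(t')$ and $N^{-1}\sum_i\delta S_i(t)/\delta h_i(t')$ at $h=0$. For $\sigma=0$, both are expressed through
$$
L(t)=\int e^{-tx}d\nu(x)\sim c_0\,\Gamma(1+d/2)\,t^{-d/2}.
$$
*Full aging* means that $C(\rho t_w,t_w)$ has a nontrivial limit as $t_w\to\infty$. *Sub-aging* means that $C(t_w+\tau,t_w)$ decays on a scale $1\ll\tau\ll t_w$.

## 3. Analytical solution of the dynamics

### 3.1 The thermodynamic limit

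Let $m(\omega)=\int d\nu(x)/(\omega+x)$. Put $\omega_0=0$ if $\sigma\le\sigma_c$. Otherwise, let $\omega_0>0$ solve $\sigma^2\int(\omega_0+x)^{-2}d\nu=1$. Define
$$
q_0=\sigma^2\!\int\!\frac{d\nu}{(\omega_0+x)^2}=\min\Big(1,\frac{\sigma^2}{\sigma_c^2}\Big),\qquad \kappa=1-\eta q_0>0,\qquad\lambda=\omega_0+\eta\sigma^2m(\omega_0),
$$
$$
w(t,t')=e^{-\lambda(t+t')}\lim_{N\to\infty}\tfrac1N\operatorname{Tr}e^{t\mathbf J}e^{t'\mathbf J^{T}},\qquad r(\tau)=e^{-\lambda\tau}\lim_{N\to\infty}\tfrac1N\operatorname{Tr}e^{\tau\mathbf J}.
$$
At $h=0$ the state is proportional to $S(0)^Te^{t\mathbf J}$. Its scalar products concentrate around normalized traces, with variance $O(1/N)$. Therefore, as in [4],
$$
C(t,t')=\frac{w(t,t')}{\sqrt{w(t,t)w(t',t')}},\qquad G(t,t')=\sqrt{\frac{w(t',t')}{w(t,t)}}\;r(t-t'). \tag{4}
$$

We compute the traces by asymptotic freeness [19, section 5.4]. The normalized trace of a word in $\mathbf A,\mathbf X,\mathbf X^T$ converges in probability to a sum over non-crossing pairings of the letters $\mathbf X,\mathbf X^T$. Equal letters are paired with weight $\eta$, and different letters with weight $1$. Each face contributes the $\nu$-average of the powers of $\mathbf A$ that it contains. Since $\|\mathbf J\|$ is bounded with probability tending to one, the limits defining $w$ and $r$ exist locally uniformly in time.

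Apply this rule to the resolvents of $\mathbf J$ and $\mathbf J^T$ at large arguments. Pairings within one resolvent replace its argument $\lambda+z$ by the solution $\omega(z)\sim z$ of
$$
\omega+\eta\sigma^2m(\omega)=\lambda+z. \tag{5}
$$
Pairings between the two resolvents form a ladder. The Laplace transforms are thus
$$
\hat r(z)=m(\omega(z)),\qquad \sigma^2\hat w(z_1,z_2)=\sum_{n\ge1}\gamma(z_1,z_2)^n=\frac1{1-\gamma(z_1,z_2)}-1, \tag{6}
$$
where
$$
\gamma(z_1,z_2)=\int v(z_1)v(z_2)\,d\nu,\qquad v(z)=\frac{\sigma}{\omega(z)+x}\in L^2(\nu).
$$
Let $u_n(t)\in L^2(\nu)^{\otimes n}$ be the inverse Laplace transform of $v(z)^{\otimes n}$, which is real. Then
$$
\sigma^2w(t,t')=\sum_{n\ge1}\langle u_n(t),u_n(t')\rangle,\qquad \langle f,g\rangle=\int f\bar g. \tag{7}
$$

### 3.2 Continuation to the imaginary axis

Write $\mathbb H=\{\operatorname{Re}z\ge0\}$, $p=\omega+x$ and $p_0=\omega_0+x$. Define
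$$
q=\sigma^2\!\int\frac{d\nu}{|p|^2},\qquad k=\sigma^2\!\int\frac{d\nu}{p_0|p|^2},\qquad l=\sigma^2\!\int\frac{d\nu}{p_0^2|p|^2}.
$$
Thus $q=\|v\|^2$, and $k^2\le ql$ by the Cauchy–Schwarz inequality. Constants implied by $\lesssim$ and $\asymp$ may depend on $\nu,\sigma,\eta$.

**Lemma.** *The function $\omega(z)$ continues analytically to a neighbourhood of $\mathbb H\setminus\{0\}$. On $\mathbb H\setminus\{0\}$ we have $q<q_0$ and*
$$
(1-\eta q)(q_0-q)=2k\operatorname{Re}z+|\omega-\omega_0|^2\big[(1-\eta q)l+2\eta k^2\big]. \tag{8}
$$
*As $z\to0$ in $\mathbb H$, we have $\omega-\omega_0\sim z/\kappa$, $\omega'\to1/\kappa$, and $v(z)\to v(0):=\sigma/p_0$ in norm. Moreover, $|p|\asymp|z|+p_0$ on $\mathbb H\times\operatorname{supp}\nu$.*

*Proof.* Let $\omega\notin(-\infty,\omega_0]$ solve (5), and put $\delta=\omega-\omega_0$. From $|p|^2=p_0^2+2p_0\operatorname{Re}\delta+|\delta|^2$ we get
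$$
\operatorname{Re}z=(1-\eta q)\operatorname{Re}\delta-\eta k|\delta|^2,\qquad q_0-q=2k\operatorname{Re}\delta+l|\delta|^2 .
$$
Eliminating $\operatorname{Re}\delta$ gives (8). The bracket in (8) is positive when $q\le1$. This is clear for $\eta\ge0$. For $\eta<0$ it equals $(1-|\eta|q)l+2|\eta|(ql-k^2)$, which can vanish only in the excluded case.

Let $E$ be the set of $z\in\mathbb H\setminus\{0\}$ for which (5) has such a solution with $q<1$. Two solutions satisfy
$$
z_1-z_2=(\omega_1-\omega_2)(1-\eta\gamma),\qquad|\gamma|\le\sqrt{q_1q_2}. \tag{9}
$$
Hence the solution is unique, and $E$ is relatively open by the inverse function theorem. The left side of (5) increases on $(\omega_0,\infty)$, so $E$ contains $(0,\infty)$.

On $E$ we have $|\omega-\lambda-z|\le\sigma$ and $\operatorname{Im}z=(1-\eta q)\operatorname{Im}\omega$. A non-real limit point of $E$ therefore has a non-real solution with $q\le1$, and (8) improves this to $q<q_0$. Thus $E$ is also relatively closed, and $E=\mathbb H\setminus\{0\}$.

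Next, $z=\delta\,(1-\eta\gamma(z,0))$, and the last factor is bounded away from zero. This is clear for $|\eta|<1$. For $\eta=-1$, use $2\operatorname{Re}(1+\gamma(z,0))\ge\|v(z)+v(0)\|^2$. If this norm tended to zero along a sequence, a subsequence would have $\omega\to-\omega_0-2x$ for $\nu$-almost every $x$, forcing $\nu=\delta_0$.

It follows that $\delta\to0$ as $z\to0$. Pointwise convergence and $\|v(z)\|\le\|v(0)\|$ give $v(z)\to v(0)$ in norm. Hence $\delta\sim z/\kappa$ and $\omega'=1/(1-\eta\gamma(z,z))\to1/\kappa$. This proves $|p|\asymp|z|+p_0$ for small $z$. For the other $z$, it follows from compactness and $|\omega-\lambda-z|\le\sigma$. ∎

### 3.3 Behaviour at the edge

Let $\sigma\ge\sigma_c$, so that $q_0=1$, and set
$$
\epsilon(y)=1-\|v(iy)\|^2,\qquad \alpha=\begin{cases}2,&\sigma>\sigma_c,\\ \min(2,\,d/2-2),&\sigma=\sigma_c.\end{cases}
$$
If $\sigma>\sigma_c$ or $d>8$, then $k$ and $l$ have finite limits $k_0=\sigma^2\int p_0^{-3}d\nu$ and $l_0=\sigma^2\int p_0^{-4}d\nu$ as $z\to0$.

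Otherwise we use (3). Integrals that diverge as $z\to0$ are evaluated to leading order by replacing $d\nu$ with $c_0\,d(x^{d/2})$. The bound $\nu([0,x])\lesssim x^{d/2}$ justifies this rescaling. We obtain $l\asymp|z|^{\alpha-2}$ for $d<8$ and $l\asymp\ln(1/|z|)$ for $d=8$, with $k^2=o(l)$ in both cases.

In all cases, (8) gives, for $|z|,|y|\le1$,
$$
1-\|v(z)\|^2\gtrsim|z|^2l,\qquad \epsilon(y)\asymp y^2l,\qquad \epsilon(y)\sim D|y|^\alpha\quad(y\to0), \tag{10}
$$
with $D>0$. The last formula has an extra factor $\ln(1/|y|)$ when $\sigma=\sigma_c$ and $d=8$. For finite $l_0$, and for $\alpha<2$, respectively,
$$
D=\frac{(1-\eta)l_0+2\eta k_0^2}{(1-\eta)^3},\qquad D=\frac{\pi c_0d\,\sigma^2}{4\kappa^\alpha\sin(\pi\alpha/2)}.
$$

## 4. Results

The sub-aging functions are normalized symmetric stable densities,
$$
\Phi_\alpha(\theta)=\frac{1}{2\Gamma(1+1/\alpha)}\int_{-\infty}^\infty e^{i\theta y-|y|^\alpha}dy,\qquad \Phi_1(\theta)=\frac1{1+\theta^2},\qquad\Phi_2(\theta)=e^{-\theta^2/4}.
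$$
Limits are locally uniform in $\theta$ and in $\rho>0$. By (4), the asymptotics of $w(t,t)$ and $r(\tau)$ determine those of the response.

### 4.1 Regime $\sigma>\sigma_c$

**Theorem 1.** *Let $\sigma>\sigma_c$, with no assumption on the edge of $\nu$. Then $w(t,t)\sim\mathrm{const}\cdot t^{-1/2}$, and*
$$
\lim_{t_w\to\infty}C\big(t_w+\theta\sqrt{Bt_w},\,t_w\big)=e^{-\theta^2/4},\qquad B=\frac{(1-\eta)l_0+2\eta k_0^2}{(1-\eta)^2k_0}.
$$
*The function $r(\tau)$ decays exponentially in $\tau$. For fixed $\rho>1$, $C(\rho t_w,t_w)$ decays exponentially in $t_w$.*

The model of [4] is the case $\nu=\delta_0$, $\sigma=1$, for which $B=(1+\eta)/(1-\eta)^2$. This value can also be read off from the Bessel-function solution given there. Theorem 1 shows that a single Gaussian sub-aging law governs the whole region above the threshold.

### 4.2 Regime $\sigma<\sigma_c$

**Theorem 2.** *Assume (3) with $d>4$, and let $\sigma<\sigma_c$. As $t,t',\tau\to\infty$,*
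$$
w(t,t')=\frac{\kappa^2}{(1-q_0)^2}L\big(\kappa(t+t')\big)+o\big((tt')^{-d/4}\big),\qquad r(\tau)\sim L(\kappa\tau).
$$
*In particular,*
$$
\lim_{t_w\to\infty}C(\rho t_w,t_w)=\Big(\frac{2\sqrt\rho}{1+\rho}\Big)^{d/2}. \tag{11}
$$

Equation (11) is the aging function at $\sigma=0$. To leading order, non-reciprocity only rescales time by $\kappa$ and changes amplitudes. This holds even for a purely antisymmetric perturbation, $\eta=-1$.

### 4.3 The threshold $\sigma=\sigma_c$

**Theorem 3.** *Assume (3) with $d>4$, and let $\sigma=\sigma_c$. Then $r(\tau)\sim L(\kappa\tau)$, and the correlation behaves as follows.*

* *For $4<d<6$ there is full aging. We have $w(t,t)\sim\mathrm{const}\cdot t^{d/2-4}$ and $C(\rho t_w,t_w)\to F_d(\rho)/F_d(1)$, where*
$$
F_d(\rho)=\int_{-\infty}^\infty\frac{\rho^{i\xi}\,d\xi}{|\Gamma(\frac\alpha2+i\xi)|^2\,\big[\cosh\frac{2\pi\xi}{1+\alpha}+\cos\frac{\pi}{1+\alpha}\big]},\qquad\alpha=\frac d2-2 . \tag{12}
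$$
*As $\rho\to\infty$, $F_d(\rho)\sim\mathrm{const}\cdot\rho^{-(3d/4-2)}$ with a nonzero constant.*

* *For $d\ge6$ there is sub-aging. We have $C(t_w+\theta b(t_w),t_w)\to\Phi_\alpha(\theta)$, with the following scales, where $B>0$ depends on $\nu$ and $\eta$:*

| edge | $\alpha$ | $b(t)$ | $w(t,t)$, asymptotically up to a constant |
|---|---|---|---|
| $d=6$ | $1$ | $\pi t/(2\ln t)$ | $t^{-1}$ |
| $6<d<8$ | $d/2-2$ | $(Bt)^{2/(d-4)}$ | $t^{-2/(d-4)}$ |
| $d=8$ | $2$ | $(Bt\ln t)^{1/2}$ | $(t\ln t)^{-1/2}$ |
| $d>8$ | $2$ | $(Bt)^{1/2}$ | $t^{-1/2}$ |

For $4<d<6$, the decay exponent of the aging function therefore jumps from $d/4$ to $3d/4-2$ at the threshold. For $6<d<8$, the sub-aging exponent takes every value between $1/2$ and $1$.

### 4.4 Finite temperature

Add independent white noises of variance $2T$ to (1). Choose $\Lambda(t)$ so that the constraint holds after averaging over the noise and the initial state, and let $C_T$ be the $N\to\infty$ limit of the averaged correlation. Define
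$$
\frac1{T_c}=2\int_0^\infty w(t,t)\,dt=\frac1{\pi\sigma^2}\int_{-\infty}^\infty\frac{\|v(iy)\|^2}{1-\|v(iy)\|^2}\,dy, \tag{13}
$$
where the second equality is Plancherel's theorem applied to (7).

**Theorem 4.** *In the settings of Theorems 1–3, $T_c>0$ exactly when $\sigma<\sigma_c$, or $\sigma=\sigma_c$ and $4<d<6$. For $0<T<T_c$ and $\rho>1$,*
$$
\lim_{t_w\to\infty}C_T(\rho t_w,t_w)=\Big(1-\frac T{T_c}\Big)\lim_{t_w\to\infty}C(\rho t_w,t_w).
$$
*For $T>T_c$, $C_T(t_w+\tau,t_w)$ converges as $t_w\to\infty$ to an exponentially decaying function of $\tau$.*

In particular, $T_c$ is discontinuous in $\sigma$ when $4<d<6$. It is positive at $\sigma_c$ and zero for every larger $\sigma$.

## 5. Summary and discussion

We have shown that the fragility of aging in the spherical model depends on the spectrum of the symmetric couplings. For power-law edges, a gapless spectrum does not suffice: arbitrarily weak non-reciprocity destroys full aging if and only if $\int x^{-2}d\nu$ diverges.

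Equation (7) describes the mechanism. The vector $u_n$ is the part of the state that has been scattered $n-1$ times by $\mathbf X$, and each scattering carries a weight $q_0$. Below the threshold there are few scatterings, and almost all the time is spent in one stay among the slow modes of $\mathbf A$. Above it, their number grows linearly in time, and a central limit theorem produces the scale $\sqrt{t_w}$. At the threshold the stays have a power-law tail, which gives stable laws for $d<8$.

These results also bear on the role of stationary states discussed in [4]. For $\eta=0$ and any $\sigma>0$, the eigenvalue distribution of $\mathbf J$ converges [20,21] to a law with a density in the plane [15]. Only $o(N)$ eigenvalues are then real, on either side of the threshold. Full aging therefore does not require a number of stationary states proportional to $N$.

We have not treated times that grow with $N$, or the crossover as $\sigma\to\sigma_c$. The dynamics at $\sigma\le\sigma_c$ for edges thinner than any power, such as Lifshitz tails, also remains open.

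## Appendix A. Sub-aging

Here $\sigma>\sigma_c$, or $\sigma=\sigma_c$ and $d\ge6$. Thus $\epsilon$ is regularly varying at zero with index $\alpha\in[1,2]$.

### A.1 A bound on each term

Put $V(y)=v(iy)$. By the Lemma,
$$
u_n(t)=\frac1{2\pi}\int e^{ity}V(y)^{\otimes n}dy,
$$
the integral being improper for $n=1$. Define
$$
\mu(y)=i\langle V'(y),V(y)\rangle=\omega'\sigma^2\int\frac{d\nu}{p|p|^2}.
$$
Then $\mu(-y)=\overline{\mu(y)}$ and $\epsilon'=-2\operatorname{Im}\mu$. The Lemma gives $|\omega'|\lesssim1$ and $|\omega''|\lesssim k$. Using $k^2\le l$ and (10), we find
$$
\|V'\|^2+|\mu|^2+|\mu'|\lesssim l\lesssim\epsilon(y)/y^2,\qquad0<|y|\le1. \tag{A1}
$$
As $y\to0$, $\mu(y)\to\mu(0):=k_0/\kappa$. The exception is the critical case $d=6$, where $\operatorname{Re}\mu(y)\sim(3c_0\sigma^2/\kappa)\ln(1/|y|)$.

For large $b$, set
$$
n_b=1/\epsilon(1/b),\qquad\mu_b=\operatorname{Re}\mu(1/b),\qquad f_b(Y)=e^{i\mu_bY/b}\,V(Y/b).
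$$
Regular variation gives Potter's bounds: for $0<|Y|\le b$,
$$
\min(|Y|^{3/4},|Y|^3)\lesssim n_b\,\epsilon(Y/b)\lesssim\max(|Y|^{3/4},|Y|^3). \tag{A2}
$$
Integrating $\mu'$ gives $|\mu(Y/b)-\mu(1/b)|\lesssim(b/n_b)(Y^{-1/4}+Y^2)$ for $0<Y\le b$. By the mean value theorem, $|\epsilon'|\lesssim b/n_b$ somewhere in $[1/b,2/b]$. Hence $|\operatorname{Im}\mu(1/b)|\lesssim b/n_b$ as well. Also,
$$
\langle f_b',f_b\rangle=-\frac ib\big[\mu(Y/b)-\mu_b+\mu_b\,\epsilon(Y/b)\big].
$$
Together with (A1) and (A2), these estimates yield
$$
\sqrt{n_b}\,\|f_b'\|+n_b\,|\langle f_b',f_b\rangle|\lesssim P(Y):=|Y|^{-3/4}+|Y|^3,\qquad0<|Y|\le b. \tag{A3}
$$

Now use the identity
$$
\|(f^{\otimes n})'\|^2=n\|f'\|^2\|f\|^{2n-2}+n(n-1)|\langle f',f\rangle|^2\|f\|^{2n-4}.
$$
For $n_b/2\le n\le2n_b$ and $|Y|\le b$, (A2) gives $\|f_b\|^{n-2}\lesssim e^{-c|Y|^{3/4}}$ with $c>0$. For $|y|\ge1$, we have $\|V\|\le e^{-c}$, $\|V\|\lesssim|y|^{-1}$ and $\|V'\|\lesssim y^{-2}$. The region $|Y|>b$ is therefore exponentially negligible. Thus $f_b^{\otimes n}$ and its derivative have uniformly bounded $L^1$ norms. Since
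$$
u_n(t)=\frac1{2\pi b}\int e^{i(t-n\mu_b)Y/b}f_b(Y)^{\otimes n}dY, \tag{A4}
$$
a direct estimate and one integration by parts give
$$
\|u_n(t)\|\lesssim\frac1{b+|t-n\mu_b|},\qquad n_b/2\le n\le2n_b. \tag{A5}
$$

### A.2 Summation

For large $t$, choose $b$ so that $n_b\mu_b=t$. By (10) and the asymptotics of $\mu$, this $b$ is equivalent to the scale in Theorem 1 or 3. When $\epsilon(y)\sim D|y|^\alpha$ with $\alpha>1$, we have $B=D/\mu(0)$. In every case $\mu_b\ll b\ll t$.

We first discard $n\notin[n_b/2,2n_b]$. For each sufficiently large $n$, apply (A5) at a scale $\tilde b$ with $n_{\tilde b}=n$. The drift $\mu_{\tilde b}$ is asymptotic to a constant or to a multiple of $\ln n$. At times $t+O(b)$, this gives $\|u_n\|\lesssim1/t$ for $n<n_b/2$, and $\|u_n\|\lesssim1/(n\mu_b)$ for $n>2n_b$. For bounded $n$, the bound $1/t$ follows from $\int\|V'\|dy<\infty$. These terms contribute $O(1/(\mu_bt))=o(1/(\mu_bb))$ to (7).

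For the remaining terms, put $s=(t-n\mu_b)/b$. By (A5), those with $|s|>M$ contribute $O(1/(M\mu_bb))$ to $\sigma^2w(t+\theta b,t)$. For $|s|\le M$ we have $n/n_b\to1$. Define
$$
\psi_b(Y_1,Y_2)=n_b\big(1-\langle f_b(Y_1),f_b(Y_2)\rangle\big).
$$
This function vanishes at the origin. Writing $f_b(Y_2)=f_b(Y_1)+\int_{Y_1}^{Y_2}f_b'$ and using (A3), we obtain
$$
|\partial_{Y_1}\psi_b|\lesssim P(Y_1)\Big(1+\Big|\int_{Y_1}^{Y_2}P\Big|\Big),
$$
and the symmetric bound holds in $Y_2$. By the Arzelà–Ascoli theorem, every sequence $t\to\infty$ has a subsequence along which $\psi_b\to\psi$ locally uniformly. On the diagonal,
$$
\psi(Y,Y)=\lim n_b\,\epsilon(Y/b)=|Y|^\alpha .
$$
Dominated convergence in (A4) shows that $b^2\langle u_n(t+\theta b),u_n(t)\rangle=H(s)+o(1)$, uniformly for bounded $s$ and $\theta$, where
$$
H(s)=\frac1{4\pi^2}\iint e^{i\theta Y_1+is(Y_1-Y_2)-\psi(Y_1,Y_2)}\,dY_1dY_2 .
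$$
By (A5), $|H(s)|\lesssim(1+s^2)^{-1}$. The values of $s$ have spacing $\mu_b/b\to0$, so (7) is a Riemann sum. Letting $M\to\infty$ gives
$$
b\mu_b\,\sigma^2w(t+\theta b,t)\longrightarrow\int H(s)\,ds=\frac1{2\pi}\int e^{i\theta Y-|Y|^\alpha}dY .
$$
The equality is Fourier inversion at $Y_1-Y_2=0$. It is valid because $H$ is integrable, $\psi$ is continuous, and $|e^{-\psi}|\lesssim e^{-c|Y_1|^{3/4}-c|Y_2|^{3/4}}$.

The limit does not depend on the subsequence. Taking $\theta=0$ gives the stated behaviour of $w(t,t)$, and hence $w(t+\theta b,t+\theta b)\sim w(t,t)$. Equation (4) now gives the limits $\Phi_\alpha$ in Theorems 1 and 3.

### A.3 Exponential decay

For $\sigma>\sigma_c$, the left side of (5) is analytic at $\omega_0$, with derivative $\kappa\ne0$. Hence $\omega(z)$ is analytic in a half-plane $\operatorname{Re}z>-c$, and shifting the inversion contour shows that $r$ decays exponentially.

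Near the origin, $\ln\|v(s+iy)\|^2$ is smooth and even in $y$. It equals
$$
-2\mu(0)s-Dy^2+O(s^2+|s|y^2+y^4).
$$
Its supremum over all $y$ is therefore at most $-2\mu(0)s+O(s^2)$ for small $|s|$. Invert $u_n(\rho t)$ on $\operatorname{Re}z=-s$ and $u_n(t)$ on $\operatorname{Re}z=s+Ks^2$, with $K$ large and $s>0$ small. Then (7) converges geometrically, and
$$
|w(\rho t,t)|\lesssim e^{-(\rho-1)st+Ks^2t}.
$$
This completes the proof of Theorem 1. ∎

## Appendix B. Power laws and full aging

Here $\sigma\le\sigma_c$, so $\omega_0=0$.

### B.1 The response

Put $\chi=d/2-2$. Fix $\beta$ with $\max(\chi/2,\chi-1)<\beta<\chi$, and fix an integer $j>d$. For $0<|z|\le1$, write $[s]=|z|^{-\max(s,0)}$. If nonnegative integers $s_i$ have sum $S$ and $a>0$, then
$$
\prod_i[s_i-a]\le[S-a]. \tag{B1}
$$
If at least two of the $s_i$ are positive, then also
$$
\prod_i[s_i-a]\le[S-1-a]+[S-2a]. \tag{B2}
$$
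By (3) and the Lemma,
$$
|m^{(i)}(\omega)|\lesssim[i-1-\beta],\qquad\|\partial_\omega^ip^{-1}\|\lesssim[i-\beta/2].
$$
For $i\ge j$, these bounds hold with $\chi$ in place of $\beta$.

The $n$-th derivative of $f(\omega(z))$ is a linear combination of terms $f^{(i)}\omega^{(n_1)}\cdots\omega^{(n_i)}$ with $n_1+\dots+n_i=n$. Differentiate (5) and recall that $1+\eta\sigma^2m'\to\kappa$. Induction and (B1) give
$$
|\omega^{(n)}|\lesssim[n-1-\beta],\qquad\|v^{(n)}\|\lesssim[n-\beta/2]. \tag{B3}
$$

Consider $\hat r^{(j)}$. By (B2), the terms with $1<i<j$ are $o(|z|^{\chi+1-j})$. The term with $i=1$ is $m'\omega^{(j)}=-\eta\sigma^2m'\hat r^{(j)}$, and we move it to the left side. In the term with $i=j$, we may replace $\omega$ by $z/\kappa$ and $\omega'$ by $1/\kappa$. For $v^{(j)}$, all terms with $i<j$ are $o(|z|^{\chi/2-j})$, again by (B2). Therefore
$$
\hat r^{(j)}=\partial_z^j\!\int\!\frac{d\nu}{z+\kappa x}+o(|z|^{d/2-1-j}),\qquad v^{(j)}=\partial_z^j\frac{\sigma\kappa}{z+\kappa x}+o(|z|^{d/4-1-j}). \tag{B4}
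$$

We convert these estimates to the time domain as follows. Suppose that a scalar or Hilbert-space-valued transform satisfies $\hat f^{(j)}=o(|z|^{a-1-j})$ as $z\to0$ in $\mathbb H$, with $a<j$. Suppose also that $\hat f^{(j)}=O(|z|^{-2})$ away from zero. Then
$$
(-t)^jf(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/t}e^{tz}\hat f^{(j)}(z)\,dz=o(t^{j-a}). \tag{B5}
$$
Applied to the first remainder in (B4), this gives $r(\tau)=L(\kappa\tau)+o(\tau^{-d/2})$ for all $\sigma\le\sigma_c$.

### B.2 The correlation for $\sigma<\sigma_c$

Let $U(z)=\bigoplus_nv(z)^{\otimes n}$. Since $\|v\|^2\le q_0<1$, this sum and its derivatives converge geometrically in $n$. By (B2) and (B3), the terms of $U^{(j)}$ with two or more differentiated factors are $o(|z|^{d/4-1-j})$. In the other terms, replacing the undifferentiated factors by $v(0)$ causes an error of the same order. Define the bounded linear map
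$$
\mathcal If=\bigoplus_{n\ge1}\sum_{i=1}^nv(0)^{\otimes(i-1)}\otimes f\otimes v(0)^{\otimes(n-i)} .
$$
Equations (B4) and (B5) give
$$
\bigoplus_nu_n(t)=\sigma\kappa\,\mathcal I(e^{-\kappa tx})+o(t^{-d/4}).
$$
Summing over the positions of the inserted factors,
$$
\langle\mathcal If,\mathcal Ig\rangle=\frac{\langle f,g\rangle}{(1-q_0)^2}+\frac{2\langle f,v(0)\rangle\langle v(0),g\rangle}{(1-q_0)^3}.
$$
Because $d>4$, we have $\langle e^{-\kappa tx},v(0)\rangle=O(t^{1-d/2})=o(t^{-d/4})$. Substitution in (7) proves Theorem 2. ∎

### B.3 The correlation for $\sigma=\sigma_c$ and $4<d<6$

Now $0<\alpha<1$. For $|z_1|\le1$, uniformly in $z_2\in\mathbb H$,
$$
1-\|v(z_1)\|^2\gtrsim|z_1|^\alpha,\qquad\|v'(z_1)\|\lesssim|z_1|^{\alpha/2-1},\qquad|\partial_1\gamma|\lesssim k\lesssim|z_1|^{\alpha-1}.
$$
For $|z_1|>1$, the first quantity is bounded below and the other two are $O(|z_1|^{-2})$. We also have
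$$
|1-\gamma|^2\ge(1-\|v(z_1)\|^2)(1-\|v(z_2)\|^2),\qquad|\partial_1\partial_2\gamma|\le\|v'(z_1)\|\,\|v'(z_2)\|.
$$
It follows that $\Psi_t(z_1,z_2)=t^{-\alpha}/(1-\gamma(z_1/t,z_2/t))$ is locally bounded for $\operatorname{Re}z_1,\operatorname{Re}z_2>0$, and that
$$
|\partial_1\partial_2\Psi_t|\lesssim|z_1z_2|^{-1-\alpha/2}, \tag{B6}
$$
uniformly in $t\ge1$. By (6),
$$
\rho\,t^{2-\alpha}\sigma^2w(\rho t,t)=\frac1{(2\pi i)^2}\iint_{\operatorname{Re}z_1=\operatorname{Re}z_2=1}e^{\rho z_1+z_2}\,\partial_1\partial_2\Psi_t\,dz_1dz_2. \tag{B7}
$$

Since $q_0=1$, partial fractions give
$$
1-\gamma=\sigma^2\,\frac{\omega_1^2M(\omega_1)-\omega_2^2M(\omega_2)}{\omega_1-\omega_2},\qquad M(\omega)=\int\frac{d\nu}{x^2(x+\omega)}\sim\frac{\pi c_0d}{2\sin\pi\alpha}\,\omega^{\alpha-1}.
$$
By Vitali's theorem, $\Psi_t$ converges, with its derivatives, to a positive multiple of
$$
\frac{z_1-z_2}{z_1^{a}-z_2^{a}}=\frac{\sin(\pi/a)}{a}\int_{-\infty}^\infty\frac{z_1^{-\alpha/2-i\xi}\,z_2^{-\alpha/2+i\xi}}{\cosh(2\pi\xi/a)+\cos(\pi/a)}\,d\xi,\qquad a=1+\alpha. \tag{B8}
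$$
This identity is the classical Fourier representation of $\sinh u/\sinh(au)$, with $e^{2u}=z_1/z_2$. It holds on both right half-planes because $a<2$.

The bound (B6) allows us to pass to the limit in (B7). We then insert (B8) and exchange the integrals, which is again permitted because $a<2$. The inverse transform of $z^{-s}$ is $t^{s-1}/\Gamma(s)$. Hence
$$
t^{2-\alpha}w(\rho t,t)\longrightarrow\mathrm{const}\cdot\rho^{\alpha/2-1}F_d(\rho),
$$
with a positive constant. Since $F_d(1)>0$, (4) gives the stated limit of $C$.

For large $\rho$, shift the contour in (12) upwards, reading $|\Gamma|^2$ as $\Gamma(\frac\alpha2+i\xi)\Gamma(\frac\alpha2-i\xi)$. The first zeros of the square bracket are at $\xi=i\alpha/2$, $i(1+\alpha/2)$ and $i(1+3\alpha/2)$, and they are simple. The first two are cancelled by poles of $\Gamma(\frac\alpha2+i\xi)$, and the third is not. The decay exponent is therefore $1+3\alpha/2=3d/4-2$. This completes the proof of Theorem 3. ∎

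## Appendix C. Finite temperature

Set $\Omega(t)=\exp\big[2\int_0^t(\Lambda-\lambda)\big]$. Solving the linear Langevin equation and averaging gives, for $t\ge t'$,
$$
\sqrt{\Omega(t)\Omega(t')}\,C_T(t,t')=w(t,t')+2T\int_0^{t'}w(t-s,t'-s)\,\Omega(s)\,ds. \tag{C1}
$$
With $g(t)=w(t,t)$, the constraint becomes $\Omega=g+2T\,g*\Omega$. These equations hold at finite $N$ with the finite traces, and they pass to the limit by Gronwall's inequality. Theorems 1–3 show that $g$ is bounded, and that it is integrable exactly in the cases listed in Theorem 4.

Let $T<T_c$. Then $g(t)\sim\mathrm{const}\cdot t^{-a}$ for some $a>1$. We use the following standard fact [22]: if $f$ is a bounded probability density on $[0,\infty)$ with such a tail, then for $0<\zeta<1$,
$$
\sum_{n\ge1}\zeta^nf^{*n}(t)\sim f(t)\sum_{n\ge1}n\zeta^n .
$$
Put $Q=1-T/T_c$. The equation for $\Omega$ then gives
$$
\Omega(t)\sim g(t)/Q^2,\qquad1+2T\int_0^\infty\Omega=1/Q .
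$$
Evaluate (C1) at the times $(\rho t,t)$, and use $|w(t_1,t_2)|\le\sqrt{g(t_1)g(t_2)}$. The range $s>t/2$ contributes
$$
O\Big(t^{-3a/2}\int_0^t(1+u)^{-a/2}du\Big)=o(t^{-a}).
$$
By dominated convergence, the rest of the right side is $w(\rho t,t)/Q+o(t^{-a})$. Dividing by $\sqrt{\Omega(\rho t)\Omega(t)}$ gives the factor $Q$ in Theorem 4.

Let $T>T_c$. There is an $s>0$ with $2T\int_0^\infty e^{-2st}g(t)\,dt=1$. By the key renewal theorem, $e^{-2st}\Omega(t)$ tends to a positive constant. Equation (C1) then gives
$$
C_T(t+\tau,t)\longrightarrow2Te^{-s\tau}\int_0^\infty e^{-2su}\,w(u+\tau,u)\,du=O(e^{-s\tau}).
$$
This proves Theorem 4. ∎
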